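# Bayes versus Quasi-Bayes in Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Bayes procedures for latent variable models update a Dirichlet process Gaussian mixture prior with moment restrictions. This paper asks whether the likelihood would do as well. We study two models in which a measurement is exact with positive probability. Under an inverse-gamma prior on the kernel standard deviation, the Bayes posterior can fail even weak consistency. With a known error that is either zero or Gaussian (or Laplace), it fails when a bounded latent density on an interval is mixed with a mass point at zero. It also fails for a Baire-generic density on that interval. With two measurements, it fails for a Gaussian latent variable when the errors are exponential apart from a small mass at zero. The quasi-posterior with the same prior is consistent in all these cases. For scale priors with left tail of order $\exp\{-\sigma^{-1}\log^r(1/\sigma)\}$, the failures occur when $0\le r<1$ and disappear when $r>1$.

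## 1 Introduction

A Dirichlet process mixture of Gaussians is a standard prior for a latent distribution. Kankanala (2023) updates it with a quasi-likelihood built from characteristic function restrictions. He observes that the resulting procedure tolerates mass points and requires no model for the nuisance errors. One may ask whether these are only conveniences. If the prior is kept and the quasi-likelihood is replaced by the likelihood, does the posterior still find the latent distribution?

We show that it need not. We consider measurements that are error-free with positive probability, a feature of empirical models of survey earnings (Kapteyn and Ypma, 2007). Let the kernel standard deviation have an inverse-gamma prior, as in the simulations of Kankanala (2023). There are three results.

1. Suppose the error law is known, and is a mixture of a mass at zero and a Gaussian or Laplace density. Suppose the latent distribution mixes a mass at zero with a bounded density on $[-1,1]$. Then the posterior converges to a wrong distribution, which we characterize. For some designs the limit is a point mass (Theorem 2).
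2. In the same model, the posterior is inconsistent for a comeager set of latent *densities* on $[-1,1]$. These data contain no ties (Theorem 3).
3. With two measurements, the posterior is inconsistent for a standard normal latent variable when the errors are exponential apart from a small mass at zero. Here only the nuisance distributions are irregular (Theorem 4).

The quasi-posterior is consistent in each case. We also locate the boundary. Give the scale a left tail of order $\exp\{-\sigma^{-1}\log^r(1/\sigma)\}$. All three failures occur for $0\le r<1$. For $r>1$, the Bayes posterior is consistent in all three settings.

The mechanism is as follows. Ties push the kernel scale down to the level $s_n$ that has prior probability about $e^{-n}$. Representing a density at this resolution takes $1/s_n$ atoms, and each costs about $\log n$ in log prior mass. If $(\log n)/s_n\gg n$, no gain in fit can pay for these atoms. The latent structure offers a cheaper explanation, namely that every untied measurement was contaminated. The posterior adopts it and removes noise that was never there.

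Section 2 describes the models and priors. Section 3 gives a concentration theorem for data with ties. Section 4 states the main results, and Section 5 concludes. Proofs are in the Appendix.

### 1.1 Related Literature

Quasi-Bayes methods originate with Chernozhukov and Hong (2003). Kankanala (2023) proves contraction rates for latent distributions, but does not analyze the likelihood-based posterior. Partially contaminated measurements were studied by Hesse (1995).

Positive results for Dirichlet process Gaussian mixtures include Ghosal, Ghosh and Ramamoorthi (1999), Shen, Tokdar and Ghosal (2013) and Scricciolo (2014) for density estimation. For deconvolution, see Donnet et al. (2018) and Rousseau and Scricciolo (2024). These works place the truth in the Kullback–Leibler support of the prior, where weak consistency follows from Schwartz (1965).

The classical negative result is that of Diaconis and Freedman (1986), who use an unsmoothed Dirichlet process in a location model. Linero (2026) considers a random concentration parameter, and Miller and Harrison (2013) consider the number of components. Fernández and Steel (1999) show that point observations can make a posterior improper; ours are always proper. Ritov (2024) gives inconsistent maximum likelihood estimates for normal mixtures with random mean and variance. Our category argument adapts Freedman (1965), whose generic inconsistency theorem lets the prior vary as well as the truth. Our limits resemble the pseudo-true values of Kleijn and van der Vaart (2006), but they do not minimize the divergence over the model.

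We know of no earlier result showing weak inconsistency of the latent distribution under this standard prior, or identifying the threshold in the scale prior.

### 1.2 Notation

We write $\phi_\sigma$ for the $N(0,\sigma^2)$ density, $\phi=\phi_1$, $\star$ for convolution, and $\varphi_F$ for a characteristic function. The Lévy metric is $\rho$. Densities are identified with their distributions. For a probability measure $R$ and a finite measure $M$, let $\mathrm{KL}(R\|M)=\int\log(dR/dM)\,dR$, or $+\infty$ if $R\not\ll M$. Vague convergence is tested against continuous functions of compact support. Constants $c,C>0$ may change between lines, and "w.p.a.1" means with probability approaching one.

## 2 Models and Procedures

### 2.1 Framework

The data $\mathcal D_n$ are $n$ independent draws from a law $\mathbb P_Y$. The object of interest is the law $F_X$ of a scalar latent variable.

**Example 1 (Measurement Error).** We observe $W=X+\epsilon$, with $\epsilon$ independent of $X$ and $F_\epsilon$ known. The sample restriction is
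$$\mathcal G_n(F)(t)=\mathbb E_n[e^{\mathbf itW}]-\varphi_F(t)\varphi_\epsilon(t).$$

**Example 2 (Repeated Measurements).** We observe $Y_j=X+\epsilon_j$, $j=1,2$. The three latent variables are independent and their laws are unknown. The sample restriction, which goes back to Kotlarski (1967), is
$$\mathcal G_n(F)(t)=\mathbb E_n[e^{\mathbf itY_2}]\,\frac{\varphi_F'(t)}{\varphi_F(t)}-\mathbb E_n[\mathbf iY_1e^{\mathbf itY_2}].$$
Location is a normalization in this model. We therefore use $\rho^\circ(F,F')=\inf_x\rho(F,F'\star\delta_x)$ in place of $\rho$.

Given a prior $\nu$ and $T>0$, the quasi-posterior is
$$\nu(dF\mid\mathcal D_n)\propto\exp\Big(-\frac n2\int_{-T}^T|\mathcal G_n(F)(t)|^2dt\Big)\,\nu(dF).$$

For the Bayes posterior, let $\theta$ collect the parameters of all unknown latent laws. Let $Q_\theta$ be the implied law of an observation, and let $f_\theta$ be its continuous density. Then
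$$\Pi(d\theta\mid\mathcal D_n)\propto\prod_{i=1}^nf_\theta(Y_i)\,\nu(d\theta).$$
A posterior is *consistent* if, for every $\eta>0$, its mass on $\{\rho(F,F_X)<\eta\}$ tends to one in probability.

### 2.2 Classes of Priors

Each unknown latent law is modeled independently as $P\star\phi_\sigma$, with $P$ and $\sigma$ independent. In Example 1 we write $F=P\star\phi_\sigma$. In Example 2 we write $F=P_0\star\phi_{\sigma_0}$, and the error laws are $P_j\star\phi_{\sigma_j}$, $j=1,2$. The next two assumptions hold throughout.

**Assumption 1 (Dirichlet Prior).** $P$ is a Dirichlet process with concentration $\beta>0$, and its base measure $\alpha$ is a finite Gaussian mixture.

**Assumption 2 (Scale Prior).** The law $G$ of $\sigma$ has a density that is positive on $(0,\bar\sigma)$, for some $\bar\sigma\in(1,\infty]$. There are $\kappa,c_1,c_2>0$ and $r\ge0$ such that, for small $s$,
$$G(0,s]\le e^{-c_1\Lambda(s)},\qquad G[s,2s]\ge e^{-c_2\Lambda(s)},\qquad\Lambda(s)=s^{-2\kappa}\log^r(1/s).$$

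All negative moments of $\sigma$ are then finite, so the Bayes posterior exists for every sample. Define $s_n\downarrow0$ by $\Lambda(s_n)=n$.

**Definition 1.** The prior is *fine* if $\kappa<1/2$, or if $\kappa=1/2$ and $r<1$. Equivalently, $ns_n/\log n\to0$. It is *coarse* if $\kappa>1/2$, or if $\kappa=1/2$ and $r>1$. Equivalently, $ns_n/\log n\to\infty$.

An inverse-gamma prior on $\sigma$, truncated to $(0,\bar\sigma)$ or not, has $(\kappa,r)=(1/2,0)$ and is fine. An inverse-gamma prior on $\sigma^2$ is coarse. The Wasserstein theorem for measurement error in Kankanala (2023) assumes $\kappa\le1/2$, with no logarithmic factor.

## 3 Theory

### 3.1 Assumptions

Write an observation as $Y=(D,U)$. In Example 1, $D=W$ and $U$ is absent. In Example 2, $D=Y_1-Y_2$ and $U=Y_1$. An observation is *tied* if $D=0$. Let $\pi=\mathbb P(D=0)$, and let $n_0$ be the number of ties.

Let $\mathcal Y$ be the disjoint union of two strata. The tied stratum $\mathcal Y_0$ is a copy of $\{d=0\}$. The untied stratum $\mathcal Y_1$ is a copy of the whole sample space. Each carries its own Lebesgue measure, which is a unit mass if the stratum is a point. Ties are placed in $\mathcal Y_0$ and all other observations in $\mathcal Y_1$.

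**Assumption 3 (Data).** We have $0<\pi<1$. The law $\mathbb P_Y$ has a bounded density $m_0$ on $\mathcal Y$, and $\mathbb Ee^{c\|Y\|}<\infty$ for some $c>0$.

The *active* components are $(P,\sigma)$ in Example 1 and $(P_j,\sigma_j)_{j=1,2}$ in Example 2. Put $s=\sigma$ and $s=(\sigma_1^2+\sigma_2^2)^{1/2}$, respectively. Let $M_\theta$ be the measure on $\mathcal Y$ with density
$$m_\theta=f_\theta/\phi_s(0)\ \text{ on }\mathcal Y_0,\qquad m_\theta=f_\theta\ \text{ on }\mathcal Y_1.$$
Its total mass is at most $2$. With the tilted priors $d\nu_k\propto s^{-k}d\nu$, we have
$$\Pi(A\mid\mathcal D_n)=\frac{\int_A\mathcal R_n\,d\nu_{n_0}}{\int\mathcal R_n\,d\nu_{n_0}},\qquad\mathcal R_n(\theta)=\prod_{i=1}^n\frac{m_\theta(Y_i)}{m_0(Y_i)}.\tag{1}$$

Write $K(M)=\mathrm{KL}(\mathbb P_Y\|M)$ for measures on $\mathcal Y$.

**Definition 2.** A function $m\ge0$ on $\mathcal Y$ is *attainable* if there are parameter sets $B_n$ such that:

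1. $\min_{\pi n/2\le k\le n}\nu_k(B_n)\ge e^{-o(n)}$;
2. for large $n$, $\inf_{B_n}m_\theta(y)\ge ce^{-C\|y\|^2}$ whenever $|d|\le(\log n)^2$;
3. $\liminf_n\inf_{B_n}m_\theta\ge m$ almost everywhere.

For $L>1$, put $N_n=\lceil Ln/\log n\rceil$. Let $\Theta_n$ be the set on which each active scale lies in $[s_n/L,Ls_n]$ and each active mixing distribution has mass at most $1/n$ outside its $N_n$ largest atoms.

**Definition 3.** A *deletion scheme* assigns to each $\theta\in\Theta_n$ a set $S\subset\mathbb R$. This set is a union of $o(n)$ intervals of total length $o(1)$, both uniformly in $\theta$. We write $\bar M_\theta$ for $M_\theta$ with the set $\{y\in\mathcal Y_1:d\in S\}$ removed.

### 3.2 Contraction

The next theorem makes precise the idea that model mass placed on a deletion set is wasted.

**Theorem 1 (Concentration with Ties).** *Suppose Assumption 3 holds, and let $K_*<\infty$ satisfy $\inf\{K(m):m\text{ attainable}\}\le K_*$. Let $A$ be a measurable parameter set. Suppose that for every $L$ there is a deletion scheme with the following property: every vague limit $M$ of a sequence $\bar M_{\theta_j}$, with $\theta_j\in A\cap\Theta_{n_j}$ and $n_j\to\infty$, has $K(M)>K_*$. Then $\Pi(A\mid\mathcal D_n)\xrightarrow{\mathbb P}0$.*

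**Corollary 1.** *Suppose Assumption 3 holds and $\tau m_0$ is attainable for every $\tau<1$. Then $\Pi(Q_\theta\in\mathcal U\mid\mathcal D_n)\xrightarrow{\mathbb P}1$ for every weak neighborhood $\mathcal U$ of $\mathbb P_Y$.*

## 4 Main Results

### 4.1 Measurement Error

**Condition 4.1 (Error).** $F_\epsilon=q\delta_0+(1-q)h$, where $0<q<1$ and $h$ is a centered Gaussian or Laplace density.

Since $\varphi_\epsilon\ge q$, this deconvolution problem is well-posed.

**Condition 4.2 (Mass Point).** $F_X=p\delta_0+(1-p)g$, where $0<p<1$ and $g$ is a bounded density on $[-1,1]$.

The observations then have an atom of mass $\pi=pq$ at zero. Their continuous part is $f_c=q(1-p)g+(1-q)F_X\star h$. Define
$$J(F)=pq\log F\{0\}+\int f_c\log(F\star h).\tag{2}$$
Up to a constant, this is the expected log-likelihood of someone who believes that every nonzero observation was contaminated.

**Theorem 2 (Mass Points).** *Suppose Conditions 4.1 and 4.2 hold.*

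*(a) Under a coarse prior, the Bayes posterior is consistent.*

*(b) $J$ has a unique maximizer $F^*$ among probability distributions, and $F^*\ne F_X$. Under a fine prior, for every $\eta>0$,*
$$\Pi\big(\rho(F,F^*)\ge\eta\mid\mathcal D_n\big)\xrightarrow{\mathbb P}0.$$

*(c) If $h(w)=(2b)^{-1}e^{-|w|/b}$ and $(1-pq)e^{1/b}\le1$, then $F^*=\delta_0$.*

For example, take $p=q=1/2$ and $b=4$. Half the population has $X\neq0$, and half of all measurements are exact. Under a fine prior, the posterior nevertheless converges to the distribution with no heterogeneity.

One might blame this on applying a continuous model to tied data. However, the bias does not vanish as $p\downarrow0$, and narrow peaks can imitate a mass point. Let $\mathcal F$ be the complete metric space of probability densities on $[-1,1]$ with the $L^1$ distance.

**Theorem 3 (Densities).** *Suppose Condition 4.1 holds.*

*(a) Under a coarse prior, the Bayes posterior is consistent at every $f_X\in\mathcal F$.*

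*(b) Under a fine prior, there is a comeager subset of $\mathcal F$ on which it is inconsistent. For each $f_X$ in this subset, there is $\eta>0$ such that*
$$\liminf_{n\to\infty}\mathbb E\big[\Pi(\rho(F,F_X)<\eta\mid\mathcal D_n)\big]=0.$$

Comeager sets are large in the topological sense. By Schwartz's theorem, the data laws in (b) lie outside the Kullback–Leibler support of the prior. Part (a) needs no boundedness or entropy condition.

### 4.2 Repeated Measurements

**Condition 4.3 (Data).** $X\sim N(0,1)$, and both errors have law $q\delta_0+(1-q)g$. Here $0<q<1$, and $g$ is a bounded density with a finite exponential moment.

The two measurements agree with probability $\pi=q^2$. The prior does not impose that the error laws are equal.

**Theorem 4 (Irregular Nuisance Errors).** *Suppose Condition 4.3 holds.*

*(a) Under a coarse prior, the Bayes posterior is consistent in $\rho^\circ$.*

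*(b) There are absolute constants $q_0,C_0>0$ with the following property. Let $g$ be the standard exponential density, let $q\le q_0$, and let the prior be fine with $\kappa>1/4$. Then*
$$\Pi\Big(\big|\,|\varphi_F(1)|^2/|\varphi_X(1)|^2-1-q^2\big|>C_0q^3\ \Big|\ \mathcal D_n\Big)\xrightarrow{\mathbb P}0,$$
*and the Bayes posterior is inconsistent in $\rho^\circ$.*

To leading order, this distortion is the one produced by removing a share $q^2$ of the variance of $X$.

**Remark 1 (Why Exponential Errors).** Two atomic distributions with about $s_n^{-1/2}$ atoms each can have about $s_n^{-1}$ distinct differences. The posterior can therefore afford observations in which both errors are nonzero. It cannot afford observations in which exactly one error is nonzero. It must fit the untied pairs by a model with independent errors, although conditioning on being untied makes the errors dependent. For exponential errors, the memoryless property allows this dependence to be absorbed into the law of $X$.

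For comparison, we record that quasi-Bayes is unaffected. Kankanala (2023) obtains rates with a growing window; the elementary statement below suffices here.

**Proposition 1 (Quasi-Bayes).** *Fix any $T>0$. Under every prior satisfying Assumptions 1 and 2, the quasi-posterior is consistent for every data distribution in Theorems 2–4.*

## 5 Conclusion

In the models studied here, replacing the likelihood by moment restrictions can decide whether the latent distribution is recovered at all. For users of the likelihood, the results also give a remedy. A scale prior with left tail $\exp\{-\sigma^{-1}\log^2(1/\sigma)\}$ removes all three failures. Such logarithmic factors are already permitted in the adaptive density estimation theory of Scricciolo (2014).

We have not treated the boundary case $(\kappa,r)=(1/2,1)$. Theorem 4(b) covers exponential errors, small $q$ and $\kappa>1/4$ only. Extending the analysis to multi-factor earnings models with a mass of zero wage changes remains open.

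## References

Chernozhukov, V. and H. Hong (2003). An MCMC approach to classical estimation. *J. Econometrics* 115, 293–346.

Diaconis, P. and D. Freedman (1986). On inconsistent Bayes estimates of location. *Ann. Statist.* 14, 68–87.

Donnet, S., V. Rivoirard, J. Rousseau and C. Scricciolo (2018). Posterior concentration rates for empirical Bayes procedures with applications to Dirichlet process mixtures. *Bernoulli* 24, 231–256.

Fernández, C. and M. Steel (1999). Multivariate Student-t regression models: pitfalls and inference. *Biometrika* 86, 153–167.

Freedman, D. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.* 36, 454–456.

Ghosal, S., J. Ghosh and R. Ramamoorthi (1999). Posterior consistency of Dirichlet mixtures in density estimation. *Ann. Statist.* 27, 143–158.

Hesse, C. (1995). Deconvolving a density from partially contaminated observations. *J. Multivariate Anal.* 55, 246–260.

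Kankanala, S. (2023). Quasi-Bayes in latent variable models. arXiv:2311.06831.

Kapteyn, A. and J. Ypma (2007). Measurement error and misclassification: a comparison of survey and administrative data. *J. Labor Econ.* 25, 513–551.

Kleijn, B. and A. van der Vaart (2006). Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.* 34, 837–877.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20, 69–76.

Linero, A. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

Miller, J. and M. Harrison (2013). A simple example of Dirichlet process mixture inconsistency for the number of components. *NeurIPS* 26, 199–206.

Ritov, Y. (2024). A mixture of a normal distribution with random mean and variance: examples of inconsistency of maximum likelihood estimates. arXiv:2408.09195.

Rousseau, J. and C. Scricciolo (2024). Wasserstein convergence in Bayesian and frequentist deconvolution models. *Ann. Statist.* 52. arXiv:2309.15300.

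Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4, 10–26.

Scricciolo, C. (2014). Adaptive Bayesian density estimation using Pitman–Yor or normalized inverse-Gaussian process kernel mixtures. arXiv:1210.8094.

Shen, W., S. Tokdar and S. Ghosal (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* 100, 623–640.

## Appendix: Proofs

Throughout, $v_n\to\infty$ denotes a sequence that grows as slowly as required. We use the stick-breaking form $P=\sum_i\omega_i\delta_{\mu_i}$. Here $\omega_i=V_i\prod_{j<i}(1-V_j)$, with independent $V_i\sim\mathrm{Beta}(1,\beta)$ and $\mu_i\sim\alpha$.

Under $Q_\theta$ we can write $(D,U)=(D^\circ,U^\circ)+sZ(1,\zeta)$, where $Z\sim N(0,1)$ is independent of $(D^\circ,U^\circ)$. In Example 1, $D^\circ\sim P\star F_\epsilon$. In Example 2, $\zeta=\sigma_1^2/s^2$ and $D^\circ=e_1-e_2$ with independent $e_j\sim P_j$. Consequently,
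$$\int_{\mathcal Y_0}\psi\,dM_\theta=\mathbb E\big[e^{-(D^\circ)^2/2s^2}\psi(0,U^\circ-\zeta D^\circ)\big].\tag{3}$$
In Example 2, with $f_*=F\star\phi_{\sigma_1\sigma_2/s}$, we also have
$$f_\theta(d,u)=\iint\phi_s(d-e_1+e_2)\,f_*\big(u-e_1-\zeta(d-e_1+e_2)\big)\,dP_1(e_1)\,dP_2(e_2).\tag{4}$$

**Lemma 1.** *For every $B>0$ there is $L$ such that $\nu_k(\Theta_n^c)\le e^{-Bn}$ for all large $n$ and all $k\in[\pi n/2,n]$.*

*Proof.* Restricting the active scales to $[s_n,2s_n]$ gives $\int s^{-k}d\nu\ge(3s_n)^{-k}e^{-2c_2n}$. For $L>3$, the $\nu_k$-probability that an active scale exceeds $Ls_n$ is therefore at most $(3/L)^{\pi n/2}e^{2c_2n}$.

For $x\ge1$ we have $\Lambda(s_n/x)\ge x^{2\kappa}n$. Hence the $\nu_k$-probability that a given active scale lies in $(s_n/2x,s_n/x]$ is at most
$$\exp\{n(\log6x+2c_2-c_1x^{2\kappa})\}.$$
Sum this over $x=2^iL$, $i\ge0$.

The tilt does not affect $P$. The variable $-\log\prod_{i\le N}(1-V_i)$ is Gamma with shape $N$ and rate $\beta$. For $N=N_n$, it is below $\log n$ with probability at most $(e\beta\log n/N)^N=e^{-(L+o(1))n}$. Now take $L$ large. ∎

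**Lemma 2.** *Fix $\tau\in(1/2,1)$. Let $\Gamma$ be a distribution with $N$ atoms in $[-x,x]$, and let $\sigma\le2$. The inequality*
$$P\star\phi_\sigma\ge\tau^3\,\Gamma\star\phi_{\tau\sigma}\quad\text{on }\mathbb R\tag{5}$$
*has Dirichlet process probability at least $\exp\{-CN(\log(4N/\sigma)+x^2)\}$.*

*Proof.* Minimizing over $y$ gives
$$\frac{\phi_\sigma(y-\mu)}{\phi_{\tau\sigma}(y-z)}\ge\tau\exp\Big(-\frac{(\mu-z)^2}{2\sigma^2(1-\tau^2)}\Big)\ge\tau^2\quad\text{if }|\mu-z|\le c_\tau\sigma,\tag{6}$$
for a constant $c_\tau>0$.

Write $\Gamma=\sum_iw_i\delta_{z_i}$. Then (5) holds if, for all $i\le N$,
$$|\mu_i-z_i|\le c_\tau\sigma,\qquad\tau w_i\le\omega_i\le\tau w_i+(1-\tau)/N.$$
Each location event has probability at least $c\sigma e^{-Cx^2}$. Given the earlier weight events, the remaining stick has length at least $\tau w_i+(1-\tau)/N$. So the next weight event confines $V_i$ to a subinterval of $[0,1]$ of length at least $(1-\tau)/N$. This has probability at least $cN^{-\max(\beta,1)}$. ∎

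Call a sequence of discrete distributions *cheap* if it has $N$ atoms in $[-x,x]$ with $N(\log n+x^2)=o(n)$.

We build the sets $B_n$ of Definition 2 by the following recipe. Choose a cheap $\Gamma$ for each active component. Require (5) for each of them, and require the active scales to lie in $[s_n/L,Ls_n]$. Lemmas 1 and 2 then give property 1.

In Example 2 we add the requirement that $F$ have density at least $\tau^4\bar f$, where $\bar f$ is a given Gaussian density with standard deviation $\sigma_*\le1$. For $\tau$ near one, this event has a fixed positive probability: apply Lemma 2 with one atom and $\sigma_0\in[\sigma_*/\tau,\sigma_*/\tau^2]$. It is independent of the active components. On $B_n$, the density $f_\theta$ is then at least $\tau^{10}$ times the density of the model with latent laws $\bar f$, $\Gamma_1\star\phi_{\tau\sigma_1}$ and $\Gamma_2\star\phi_{\tau\sigma_2}$.

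**Lemma 3.** *The following limits are uniform over scales in $[s_n/L,Ls_n]$, for each fixed $L$.*

*(a) Let the prior be coarse and let $g$ be a bounded density. There are cheap $g^{(n)}$, converging weakly to $g$, with $g^{(n)}\star\phi_\sigma\to g$ at every Lebesgue point of $g$.*

*(b) Let $\kappa>1/4$ and let $\bar f$ be a Gaussian density. Let $R_{\bar f}$ be the density of $(D,U)$ when $X\sim\bar f$ and both errors are standard exponential. There are cheap $H_1^{(n)},H_2^{(n)}$ with the following property. When $X\sim\bar f$ and $\epsilon_j\sim H_j^{(n)}\star\phi_{\sigma_j}$, the density of $(D,U)$ has lower limit at least $R_{\bar f}$. For large $n$, it is also at least $ce^{-C\|y\|^2}$ on $\{|d|\le(\log n)^2\}$.*

*Proof.* (a) Partition $[-v_n,v_n]$ into cells of length at most $s_n/v_n$. Move the mass of each cell to its left endpoint, and all remaining mass to $v_n$. There are $O(v_n^2/s_n)$ atoms. This is cheap for slowly growing $v_n$, because $(\log n)/s_n=o(n)$. At any fixed point, $g^{(n)}\star\phi_\sigma-g\star\phi_\sigma=O(s_n/(v_n\sigma))+o(1)$. Moreover, $g\star\phi_\sigma\to g$ at Lebesgue points.

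(b) Put $\delta=1/\log n$ and $\ell=\lceil s_n^{-1/2}\rceil$. Take four independent integers. Let $j,j'$ have probabilities proportional to $e^{-j\delta}$ on $0\le j\delta\le2(\log n)^2$, and let $i,i'$ be uniform on $\{0,\dots,\ell-1\}$. Let $H_1^{(n)}$ and $H_2^{(n)}$ be the laws of
$$e_1=\delta(j+i/\ell^2),\qquad e_2=\delta(j'-i'/\ell).$$
Each has $O(\ell(\log n)^3)$ atoms. Both are cheap, since $s_n^{-1/2}\le n^{1/(4\kappa)}$.

The integer $i+\ell i'$ is uniform on $\{0,\dots,\ell^2-1\}$. So, given $(j,j')$, the difference $e_1-e_2$ is uniform on the points of $(\delta/\ell^2)\mathbb Z$ in $[(j-j')\delta,(j-j'+1)\delta)$. In (4), keep only the lattice points $z=e_1-e_2$ with $|z-d|\le\delta$. This gives the lower bound
$$(1+o(1))\sum_z\frac{\delta}{\ell^2}\,\phi_s(d-z)\Big[\delta\sum_{j-j'=\lfloor z/\delta\rfloor}e^{-(j+j')\delta}f_*\big(u-j\delta+O(\delta)\big)\Big].$$
Here $f_*$ is a Gaussian density converging to $\bar f$.

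The outer weights sum to $1+o(1)$, because $\delta/\ell^2\ll s\ll\delta$. The bracket is a Riemann sum for
$$\int_{\max(d,0)}^\infty e^{-x}e^{-(x-d)}\bar f(u-x)\,dx=R_{\bar f}(d,u).$$
For the uniform bound, keep only the terms with $\min(j,j')\delta\le1$. When $|d|\le(\log n)^2$, they contribute at least $ce^{-|d|}\inf_{|x|\le|d|+3}f_*(u-x)\ge ce^{-C\|y\|^2}$. ∎

**Lemma 4.** *Suppose $F_0$ has a finite exponential moment, and $\varphi_{F_j}\to\varphi_{F_0}$ in $L^2$ on a neighborhood of zero. Then $F_j\to F_0$ weakly.*

*Proof.* Let $F$ be a vague limit point. Integrating against smooth functions supported in the neighborhood shows that $\varphi_F=\varphi_{F_0}$ there. So $F$ has mass one and the same moments as $F_0$. These moments determine $F_0$. ∎

### Proof of Theorem 1

*Step 1: the denominator.* Let $m$ be attainable. Put
$$m^{(j)}=\max\Big\{ce^{-C\|y\|^2},\ \inf_{n\ge j}\inf_{B_n}m_\theta\Big\}.$$
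W.p.a.1, $n_0\ge\pi n/2$ and $\max_i|D_i|\le(\log n)^2$. On this event, for fixed $j$ and large $n$, we have $\mathcal R_n\ge\prod_i(m^{(j)}/m_0)(Y_i)$ on $B_n$.

The function $\log(m^{(j)}/m_0)$ has an integrable lower bound. It increases in $j$ to a limit that is at least $\log(m/m_0)$. The law of large numbers and monotone convergence show that, for every $\eta>0$,
$$\int\mathcal R_n\,d\nu_{n_0}\ge e^{-n(K_*+\eta)}\quad\text{w.p.a.1.}\tag{7}$$

*Step 2: outside $\Theta_n$.* Choose $L$ from Lemma 1 with $B=|K_*|+3$. For each $\theta$ we have $\mathbb E\mathcal R_n(\theta)\le2^n$. Sum over the possible values of $n_0$ in $[\pi n/2,n]$ and apply Markov's inequality. This gives $\int_{\Theta_n^c}\mathcal R_n\,d\nu_{n_0}\le e^{-n(K_*+2)}$ w.p.a.1.

*Step 3: on $A\cap\Theta_n$.* The Donsker–Varadhan formula states that
$$K(M)=\sup_\psi\Big\{\int\log\psi\,d\mathbb P_Y-\log\int\psi\,dM\Big\},$$
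where $\psi$ ranges over continuous functions bounded away from zero and infinity. Suppose $K(M)>K_*$. Add a small constant to a nearly optimal $\psi$, and then cut $\psi$ off outside a large compact set. This gives $\delta,\eta>0$ and a compactly supported continuous $\psi\ge0$ with
$$\int\log(\delta+\psi)\,d\mathbb P_Y-\log\Big(2\delta+\int\psi\,dM\Big)>K_*+4\eta.\tag{8}$$

Condition (8) is vaguely open in $M$. The limit points in the theorem form a vaguely compact set. So there are finitely many pairs $(\delta,\psi)$ and one $\eta\in(0,1)$ such that, for large $n$, each $\bar M_\theta$ with $\theta\in A\cap\Theta_n$ satisfies (8) for one of the pairs.

Unions of $v$ intervals have Vapnik–Chervonenkis dimension $2v$. Their empirical frequencies are therefore uniformly within $O_{\mathbb P}(\sqrt{v/n})$ of their probabilities. The untied part of the law of $D$ is absolutely continuous. Hence the fraction of untied observations with $D_i\in S$ is $o_{\mathbb P}(1)$, uniformly over all $S$ meeting the bounds of the scheme.

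Let $\psi_S$ be $\psi$ set to zero on $\{y\in\mathcal Y_1:d\in S\}$. It follows that there are events $E_n$, with probability tending to one, on which
$$\frac1n\sum_i\log(\delta+\psi_S(Y_i))\ge\int\log(\delta+\psi)\,d\mathbb P_Y-\eta$$
for all the pairs and all such $S$. For $\theta\in A\cap\Theta_n$, use its own pair and deletion set. Markov's inequality under the product measure $M_\theta^n$ gives
$$\mathbb E[\mathcal R_n(\theta)1_{E_n}]\le M_\theta^n(E_n)\le e^{-n\int\log(\delta+\psi)\,d\mathbb P_Y+n\eta}\Big(2\delta+\int\psi\,d\bar M_\theta\Big)^n\le e^{-n(K_*+3\eta)}.$$
Summing over the values of $n_0$ again, we get $\int_{A\cap\Theta_n}\mathcal R_n\,d\nu_{n_0}\le e^{-n(K_*+2\eta)}$ w.p.a.1. Combine this with (1), (7) and Step 2. ∎

### Proof of Corollary 1

Take $K_*=0$ and $A=\{Q_\theta\notin\mathcal U\}$. Delete $S=[-2v_ns,2v_ns]$, where $v_ns_n\to0$.

Let $\psi\ge0$ be continuous with compact support on the original sample space. In (3), the event $\{|D^\circ|>v_ns\}\cup\{|Z|>v_n\}$ contributes $o(1)$. Off this event, $D\in S$ and $(0,U^\circ-\zeta D^\circ)=(D,U)+o(1)$. Thus
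$$\int_{\mathcal Y_0}\psi\,dM_\theta\le\int_{\{d\in S\}}\psi\,dQ_\theta+o(1).$$

Pass to a subsequence along which $\bar M_\theta\to M$ and $Q_\theta\to Q$ vaguely. The display shows that the image of $M$ in the original sample space is at most $Q$. By data processing, $K(M)\ge\mathrm{KL}(\mathbb P_Y\|Q)$.

Since $Q$ has mass at most one, this is positive unless $Q=\mathbb P_Y$. In that case the convergence would be weak, which is impossible on $A$. Theorem 1 applies. ∎

### Proof of Theorem 2

(a) Apply the recipe with $\Gamma=p\delta_0+(1-p)g^{(n)}$, using Lemma 3(a). At the tied point, $m_\theta\ge\tau^3pq$. On $\mathcal Y_1$, the lower limit of $m_\theta$ is at least $\tau^3f_c$ almost everywhere. The term $\tau^3p(1-q)\,h\star\phi_{\tau\sigma}$ supplies property 2.

So $\tau^3m_0$ is attainable, and Corollary 1 applies. Because $\varphi_\epsilon\ge q$, weak convergence of $F\star F_\epsilon$ to $\mathbb P_Y$ implies weak convergence of $F$ to $F_X$.

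(b) *The maximizer.* Extend $J$ to the vaguely compact set of sub-probability measures. It is bounded above and finite at $\delta_0$. It is upper semicontinuous by Fatou's lemma. It is strictly concave where finite, since $f_c>0$ and $F\mapsto F\star h$ is injective. Also $J(aF)=J(F)+\log a$. So $J$ has a unique maximizer $F^*$, which is a probability distribution with $F^*\{0\}>0$.

The derivative of $J((1-t)F_X+t\delta_0)$ at $t=0$ is
$$q(1-p)+\int f_c\Big(\frac h{F_X\star h}-1\Big)=q(1-p)\int\frac{gh}{F_X\star h}>0.$$
Hence $F^*\ne F_X$.

*Attainability.* Let $m_F$ equal $qF\{0\}$ on $\mathcal Y_0$ and $(1-q)F\star h$ on $\mathcal Y_1$. Then $K(m_F)$ is a finite constant minus $J(F)$.

Choose $\Gamma\to F^*$ weakly, with at most $\log n$ atoms in $[-\log n,\log n]$ and with $\Gamma\{0\}\ge F^*\{0\}$. The recipe shows that $\tau^3m_{F^*}$ is attainable. Property 2 again comes from the atom at zero. We may therefore take $K_*=K(m_{F^*})$.

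*Deletion.* Let $S$ be the $v_n\sigma$-neighborhood of the $N_n$ largest atoms of $P$. Its length is $O(v_nns_n/\log n)$. Under a fine prior this is $o(1)$ for slowly growing $v_n$.

On $\mathcal Y_1$, we have $M_\theta=qF+(1-q)F\star h$. The deletion removes all but $o(1)$ of the mass of the first term. On $\mathcal Y_0$, the mass is $q\int e^{-x^2/2\sigma^2}dP(x)+O(\sigma)$.

Suppose that $F\to F_\infty$ and $\bar M_\theta\to M$ vaguely along a subsequence. Then $P\to F_\infty$ as well, and the preceding bounds give $M\le m_{F_\infty}$. On $A=\{\rho(F,F^*)\ge\eta\}$ we have $F_\infty\ne F^*$. Thus $K(M)\ge K(m_{F_\infty})>K_*$, and Theorem 1 applies.

(c) For $|w|\le1$, we have $h(w-x)/h(w)\le e^{1/b}$ for every $x$. Also $F_X\star h\le e^{1/b}h$ everywhere. So, for every distribution $H$,
$$\int f_c\,\frac{H\star h}h\le(1-pq)e^{1/b}\le1.$$
Write $F=a\delta_0+(1-a)H$ with $a=F\{0\}$. Using $\log x\le x-1$ in (2), we get
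$$J(F)-J(\delta_0)\le(1-a)\Big(\int f_c\,\frac{H\star h}h-1\Big)\le0.\qquad∎$$

### Proof of Theorem 3

(a) Let $f_0=f_X\star F_\epsilon$. It suffices to show that the posterior mass of
$$A=\Big\{\Big|\int\psi\,d(Q_\theta-\mathbb P_Y)\Big|\ge\delta\Big\}$$
tends to zero, for each $\delta>0$ and each continuous $\psi$ with $|\psi|\le1$.

*Separating the peaks.* Let $\mathcal T=\{w\in[-1,1]:f_X(w)>B\}$, $\xi=\mathbb P_Y(\mathcal T)$ and $I=\{i:W_i\in\mathcal T\}$. Then $\xi\to0$ as $B\to\infty$, and $|I|\le2\xi n$ w.p.a.1. Define
$$\mathcal L(\sigma)=\max_{\Gamma\text{ on }[-1,1]}\prod_{i\in I}\Gamma\star\phi_\sigma(W_i),\qquad\mathcal Z=\int\mathcal L\,dG.$$

Projecting a mixing distribution onto $[-1,1]$ can only increase the mixture density on $[-1,1]$. Therefore $\prod_{i\in I}f_\theta(W_i)\le\mathcal L(\sigma)$, and $\mathcal L$ is nonincreasing. Moreover, $\sigma^{|I|}\mathcal L(\sigma)$ is nondecreasing.

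It follows that $\mathcal Z\ge e^{-c_2n}\mathcal L(2s_n)$, and that $\mathcal L(\sigma)\le(2s_n/\sigma)^n\mathcal L(2s_n)$ for $\sigma\le2s_n$. The dyadic sum in Lemma 1 then gives $\int_0^{s_n/L}\mathcal L\,dG\le e^{-n}\mathcal Z$ for a large $L$. By monotonicity of $\mathcal L$, for each fixed $\sigma_*>0$ and large $n$,
$$\int_{s_n/L}^{\sigma_*}\mathcal L\,dG\ge\tfrac12G(0,\sigma_*]\,\mathcal Z.\tag{9}$$
Below, we divide the likelihood by $\prod_{i\notin I}f_0(W_i)$.

*The numerator.* Let $E_n$ be the event that the average of $\psi(W_i)$ over $i\notin I$ is within $\delta/2$ of $\int\psi\,d\mathbb P_Y$. Its probability tends to one if $\xi<\delta/8$.

Condition on $I$ and $(W_i)_{i\in I}$. For $\theta\in A$, Hoeffding's inequality bounds the conditional mean of $1_{E_n}\prod_{i\notin I}(f_\theta/f_0)(W_i)$ by
$$(1-\xi)^{-n}e^{-(n-|I|)\delta^2/8}.$$
For small $\xi$, the numerator is therefore at most $\mathcal Ze^{-n\delta^2/16}$ w.p.a.1.

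*The denominator.* Fix $\sigma\in[s_n/L,\sigma_*]$. Let $\hat\Gamma$ attain $\mathcal L(\tau^2\sigma)$, and put $\Gamma'=(1-\tau)\hat\Gamma+\tau F_X$. Round $\Gamma'$ to a grid of mesh $c_\tau\tau\sigma$. The result has $O(1/s_n)$ atoms, so it is cheap under a coarse prior.

By (6) and Lemma 2, the event $P\star\phi_\sigma\ge\tau^5\,\Gamma'\star\phi_{\tau^2\sigma}$ has probability $e^{-o(n)}$, uniformly in $\sigma$ and in the data. On this event,
$$\prod_{i\in I}f_\theta(W_i)\ge\{q\tau^5(1-\tau)\}^{|I|}\mathcal L(\sigma),\qquad f_\theta\ge\tau^6\underline f,\quad\underline f:=\inf_{\sigma'\le\sigma_*}f_0\star\phi_{\sigma'}.$$

As $\sigma_*\downarrow0$, $\underline f$ increases to $f_0$ almost everywhere. Also $\underline f\ge ce^{-Cw^2}$, and $f_0$ is essentially bounded off $\mathcal T$. Hence $\int_{\mathcal T^c}f_0\log(\underline f/f_0)\to0$.

Choose $\tau$ near one, then $B$ large, then $\sigma_*$ small. By (9) and the law of large numbers, the denominator is at least $\mathcal Ze^{-n\delta^2/32}$ w.p.a.1. This proves (a).

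(b) *Step 1: the bias survives as $p\to0$.* Write $F^*_{p,g}$ for the maximizer in Theorem 2, and fix $g_0\in\mathcal F$. We claim that there is $\eta>0$ such that
$$\rho(F^*_{p,g},g_0)>3\eta\quad\text{whenever }0<p<\eta,\ g\in\mathcal F\text{ is bounded, and }\|g-g_0\|_1<\eta.\tag{10}$$

Compare $J(F^*)$ with $J((1-t)F^*+t\delta_x)$ and let $t\downarrow0$. Fatou's lemma gives
$$\int f_c(w)\frac{h(w-x)}{F^*\star h(w)}\,dw\le1\quad\text{for all }x.$$

If (10) fails, there are $p_j\to0$ and $g_j\to g_0$, in $L^1$ and almost everywhere, with $F^*_{p_j,g_j}\to g_0$ weakly. A second use of Fatou's lemma gives $q\Psi+(1-q)\le1$, where
$$\Psi=\chi\star h,\qquad\chi=g_0/(g_0\star h)\in L^1.$$
Thus $\Psi\le1$. Since $\int\Psi g_0=1$, we have $\Psi=1$ almost everywhere on $\{g_0>0\}$.

If $h$ is Gaussian, then $\Psi$ is real analytic, so $\Psi\equiv1$. This contradicts its integrability.

If $h$ is Laplace, then $\Psi'$ is absolutely continuous and $\Psi-b^2\Psi''=\chi$ almost everywhere. On $\{\Psi=1\}$ we have $\Psi''=0$ almost everywhere. So $g_0=g_0\star h$ almost everywhere on $\{g_0>0\}$. Integrating gives $1=\int_{\{g_0>0\}}g_0\star h<1$, a contradiction. This proves (10).

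*Step 2: category.* Define
$$a_n(F_X)=\mathbb E\big[\Pi(\rho(F,g_0)\le2\eta\mid\mathcal D_n)\big],$$
where the expectation is under $F_X$. The posterior probability of a fixed set is a bounded continuous function of the data, by dominated convergence. So $a_n$ is weakly continuous.

Let $\mathcal B$ be the open ball in $\mathcal F$ with center $g_0$ and radius $\eta$. Put
$$\mathcal O_j=\{g\in\mathcal B:a_n(g)<1/j\text{ for some }n\ge j\}.$$
This set is open. To see that it is dense in $\mathcal B$, take a bounded $g\in\mathcal B$ and a small $p$. By Theorem 2(b) and (10), $a_n(p\delta_0+(1-p)g)<1/j$ for some $n\ge j$. By continuity, this remains true when $\delta_0$ is replaced by the uniform density on a short interval $[0,t]$. The resulting density is within $2p$ of $g$.

Hence $\bigcap_j\mathcal O_j$ is comeager in $\mathcal B$. For $g$ in this set, $\liminf_na_n(g)=0$ and $\rho(g,g_0)<\eta$. This gives the conclusion at $g$. Since $\mathcal F$ is separable, countably many such balls cover it. ∎

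### Proof of Theorem 4

We write characteristic functions in the coordinates $(Y_1,Y_2)$. Any law $Q$ from Example 2 with latent distribution $F$ satisfies
$$\varphi_Q(t,0)\,\varphi_Q(0,-t)=|\varphi_F(t)|^2\,\varphi_Q(t,-t).\tag{11}$$

(a) Apply the recipe with $\bar f=\phi$ and
$$\Gamma_j=\tau\big[q\delta_0+(1-q)g^{(n)}\big]+(1-\tau)H_j^{(n)}.$$
The pair $(H_1^{(n)},H_2^{(n)})$ gives property 2 on $\mathcal Y_1$, by Lemma 3(b). The remaining pairs have the following lower limits, up to their mixing weights.

- The two atoms at zero give $\phi(u)$ on $\mathcal Y_0$, together with property 2 there.
- An atom and $g^{(n)}$ give $\phi(u)g(-d)$ and $\phi(u-d)g(d)$, by (4) and Lemma 3(a).
- The two copies of $g^{(n)}$ give $\int\phi(u-x)g(x)g(x-d)\,dx$, by Lemma 3(a) and Fatou's lemma.

These are exactly the terms of $m_0$. So $\tau^{12}m_0$ is attainable, and Corollary 1 applies.

Now suppose $Q_{\theta_j}\to\mathbb P_Y$ weakly. By (11), $|\varphi_{F_j}(t)|^2\to e^{-t^2}$ near zero. By Lemma 4, the symmetrizations of $F_j$ converge to $N(0,2)$. The $F_j$ are therefore tight after centering at their medians.

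Cramér's theorem states that the independent summands of a normal variable are normal. So every limit point is a translate of $N(0,1)$, and $\rho^\circ(F_j,F_X)\to0$.

(b) Take $q\le1/2$ and put $\gamma=q/(1+q)$. Let $R$ be the law of $Y$ given $D\neq0$, and let $\mathrm{Ent}(\pi)=-\pi\log\pi-(1-\pi)\log(1-\pi)$. The constants $C$ in this part are absolute.

*Step 1: the untied law.* The errors have characteristic function $\varphi_\epsilon(t)=(1-\mathbf iqt)/(1-\mathbf it)$. Direct calculation gives
$$\varphi_R(t_1,t_2)=e^{-(t_1+t_2)^2/2}\,\frac{\varphi_\epsilon(t_1)\varphi_\epsilon(t_2)-q^2}{1-q^2}=\frac{e^{-(t_1+t_2)^2/2}\{1-\mathbf i\gamma(t_1+t_2)\}}{(1-\mathbf it_1)(1-\mathbf it_2)}.\tag{12}$$
So $R$ has the form of Example 2, with standard exponential errors and the signed latent density $\tilde f(x)=(1-\gamma x)\phi(x)$.

Let $\bar f$ be the $N(-\gamma,1-\gamma^2)$ density. Its characteristic function is
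$$e^{-t^2/2}\exp(-\mathbf i\gamma t+\gamma^2t^2/2)=e^{-t^2/2}\{1-\mathbf i\gamma t+O(\gamma^3)\}.$$
Thus $\tilde f$ is the second-order Taylor polynomial of $\bar f$ in $\gamma$. Taylor's theorem gives
$$|\tilde f(x)-\bar f(x)|\le C\gamma^3(1+x^6)e^{-x^2/2+|x|}.$$
Also $1/\bar f(x)\le Ce^{2(|x|+1)^2/3}$. Bound the divergence by the chi-square distance, and apply the Cauchy–Schwarz inequality to the mixture over $x$. This yields
$$\mathrm{KL}(R\|R_{\bar f})\le\int\frac{(\tilde f-\bar f)^2}{\bar f}\le Cq^6.$$

*Step 2: an attainable fit.* Apply the recipe with this $\bar f$ and $\Gamma_j=\pi\delta_\gamma+(1-\pi)H_j^{(n)}$. By (4) and Lemma 3(b), the function
$$m=\tau^{10}\pi^2\bar f(u-\gamma)\ \text{ on }\mathcal Y_0,\qquad m=\tau^{10}(1-\pi)^2R_{\bar f}\ \text{ on }\mathcal Y_1$$
is attainable. Its divergence is
$$K(m)=-10\log\tau+\mathrm{Ent}(\pi)+\pi\,\mathrm{KL}\big(N(0,1)\,\|\,N(0,1-\gamma^2)\big)+(1-\pi)\,\mathrm{KL}(R\|R_{\bar f}).$$
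The third term is $O(q^2\gamma^4)=O(q^6)$. We may therefore take $K_*=\mathrm{Ent}(\pi)+Cq^6$.

*Step 3: deletion.* Let $\theta\in\Theta_n$, and partition $\mathbb R$ into cells of length $s$. Call a cell *heavy* for $P_j$ if its $P_j$-mass is at least $1/v_n$. There are at most $v_n$ heavy cells. Let $a_j$ be their total mass, and let $P_j'$ be the normalized restriction of $P_j$ to the other cells. If $a_j=1$, choose $P_j'$ arbitrarily.

For any $x$, the integral of $e^{-(x-e)^2/2s^2}$ over the non-heavy part of $P_j$ is at most $C/v_n$. By (3),
$$M_\theta(\mathcal Y_0)\le a_1a_2+C/v_n.$$

Consider all differences $e_1-e_2$ in which one coordinate lies in a heavy cell and the other is one of the $N_n$ largest atoms of its distribution. Let $S$ be the $v_ns$-neighborhood of this set. It is a union of at most $2v_nN_n$ intervals, of total length $O(v_n^2N_ns_n)$. Under a fine prior, this is a deletion scheme for slowly growing $v_n$.

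Pairs $(e_1,e_2)$ with a heavy coordinate put mass $o(1)$ outside $S$. So on $\mathcal Y_1$, up to a measure of mass $o(1)$,
$$\bar M_\theta\le(1-a_1)(1-a_2)\,Q'_\theta.$$
Here $Q'_\theta$ is the law from Example 2 with latent distribution $F$ and error laws $P_j'\star\phi_{\sigma_j}$.

Pass to a subsequence along which $\bar M_\theta\to M$ and $Q_\theta'\to Q'$ vaguely, and $a_1,a_2$ converge. Denote their limits by the same letters. Then
$$K(M)\ge\pi\log\frac\pi{a_1a_2}+(1-\pi)\log\frac{1-\pi}{(1-a_1)(1-a_2)}+(1-\pi)\,\mathrm{KL}(R\|Q').$$
For each $j$ we have $-\pi\log a_j-(1-\pi)\log(1-a_j)\ge\mathrm{Ent}(\pi)$. Therefore
$$K(M)\ge\mathrm{Ent}(\pi)+(1-\pi)\,\mathrm{KL}(R\|Q').$$

*Step 4: conclusion.* Suppose $K(M)\le K_*$. Then $\mathrm{KL}(R\|Q')\le Cq^6$. Put the missing mass of $Q'$ at a point at infinity and apply Pinsker's inequality. Along the subsequence, at every argument,
$$\limsup|\varphi_{Q'_\theta}-\varphi_R|\le\sqrt{2\,\mathrm{KL}(R\|Q')}\le Cq^3.$$

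By (12),
$$\varphi_R(1,-1)=\tfrac12,\qquad\varphi_R(1,0)\,\varphi_R(0,-1)=\tfrac12e^{-1}(1+\gamma^2).$$
Apply (11) to $Q'_\theta$ at $t=1$, and use $\gamma^2=q^2+O(q^3)$. For small $q$, we obtain
$$\limsup\big|\,e\,|\varphi_F(1)|^2-1-q^2\big|\le Cq^3.$$

Take $C_0$ larger than this constant, and let $A$ be the event in the theorem. Since $|\varphi_X(1)|^2=e^{-1}$, every limit point arising from $A$ has $K(M)>K_*$. Theorem 1 gives the stated convergence.

Finally, $|\varphi_F(1)|^2$ is weakly continuous and translation invariant. If $q_0<1/(2C_0)$, the posterior mass of a fixed $\rho^\circ$-neighborhood of $F_X$ tends to zero. ∎

### Proof of Proposition 1

In Example 2, first translate $F_X$ by $\mathbb E\epsilon_1$. In both examples we can write $\mathcal G_n(F)=\hat\varphi\,\Delta_F+\mathcal G_n(F_X)$, where:

- in Example 1, $\hat\varphi=\varphi_\epsilon$ and $\Delta_F=\varphi_X-\varphi_F$;
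- in Example 2, $\hat\varphi(t)=\mathbb E_n[e^{\mathbf itY_2}]$ and $\Delta_F=\varphi_F'/\varphi_F-\varphi_X'/\varphi_X$.

We have $|\hat\varphi|\le1$ and $\|\mathcal G_n(F_X)\|_{L^2[-T,T]}=o_{\mathbb P}(1)$. For some fixed $t_0\in(0,T]$, we also have $|\hat\varphi|\ge1/2$ on $[-t_0,t_0]$ w.p.a.1.

The prior charges every 1-Wasserstein ball around $F_X$. Indeed, take $\sigma$ small and match the first few sticks to a discrete approximation of $F_X$. The remainder is a small multiple of an independent Dirichlet process with finite mean.

Wasserstein convergence implies locally uniform convergence of $\varphi_F$ and $\varphi_F'$. So $\{\|\Delta_F\|_{L^2[-T,T]}<\eta\}$ has positive prior mass for every $\eta>0$. Comparing the numerator and denominator, the quasi-posterior mass of $\{\|\Delta_F\|_{L^2[-t_0,t_0]}>8\eta\}$ tends to zero in probability.

In Example 2, we have $\varphi_F(t)=\varphi_X(t)\exp\int_0^t\Delta_F$ up to the first zero of $\varphi_F$. Such a zero therefore cannot occur in $[-t_0,t_0]$ when $\Delta_F$ is square integrable there. In both examples, $\Delta_F\to0$ in $L^2[-t_0,t_0]$ thus implies $\varphi_F\to\varphi_X$ in $L^2[-t_0,t_0]$. Lemma 4 completes the proof. ∎
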